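\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Every Matroid Is a Contraction of a Matroid with an Entropic Weighted Rank Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted rank function of a matroid assigns to each set the largest weight of an independent subset. Rashid, Ghasemi and Ebrahimi asked when this function is entropic, and proved that it is for binary matroids with integer weights. We show that no minor is an obstruction. Every matroid is a contraction of a matroid, with at most twice as many elements, whose weighted rank function is entropic for all positive integer weights that decrease fast enough along a suitable order. We characterize the matroids that have a linear realization over a given finite field for some positive weights, and show that this property is decidable. For loopless single-element extensions of nested matroids, two distinct weights suffice. The required ratio between the weights is governed by non-Shannon inequalities. For every positive integer $t$ we give a matroid on which the weight $b>0$ on one element and $a\ge b$ on the others is almost entropic exactly when $a\ge tb$. We also give matroids on $n$ elements that have entropic positive weights, but only with a largest-to-smallest ratio of at least $2^{n/2-O(\log n)}$.
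\end{abstract}

\section*{Introduction}
The joint entropies of the subsets of $n$ random variables form a point of $\mathbb{R}^{2^n-1}$. The set of all such points is the entropy region $\Gamma_n^*$. Its closure $\overline{\Gamma_n^*}$ is a convex cone inside the cone $\Gamma_n$ of polymatroids, and the two cones differ for $n\ge4$ \cite{ZY,Yeung}. Matroids are a standard source of points on the boundary of $\Gamma_n$. A matroid is called entropic if a positive multiple of its rank function lies in $\Gamma_n^*$. This property passes to minors \cite{Mat99,AS}, fails for the V\'amos matroid \cite{Sey}, and is undecidable \cite{KYent}.

Rashid, Ghasemi and Ebrahimi \cite{RGE} considered a larger family of boundary points, the weighted rank functions, and asked for which matroids and weights they are entropic. Extending a result of Abbe and Spirkl \cite{AS}, they proved that non-negative integer weights on a binary matroid always work. They also determined the constant weights that work for a graphic matroid. More recently, He and Chen \cite{HC} classified the entropy regions of the two-dimensional faces of $\Gamma_n$ that are spanned by two matroids.

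The constructions in \cite{RGE} begin with a representation of the matroid itself. This might seem unavoidable, because a weighted rank function with positive weights determines its matroid and has a positive multiple of the rank function as a summand. We show that it can be avoided, and that the resulting class of matroids has no forbidden minor at all. Every matroid, after enough free coextensions, has entropic positive weights (Theorem~\ref{thm:universal}). The proof rests on a one-sided form of representability that exactly describes the linear realizations (Theorem~\ref{thm:criterion}).

We then ask how unequal the weights must be. Shannon inequalities impose no restriction, since every weighted rank function is a polymatroid. For loopless single-element extensions of nested matroids we construct realizations with two weights whose ratio is $2^n$ (Theorem~\ref{thm:nested}). For one family in this class the construction meets a non-Shannon inequality exactly (Theorem~\ref{thm:exact}). For another, an exponential ratio is necessary however the weights are chosen (Theorem~\ref{thm:exp}).

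Several tools are borrowed. Using one additive relation for each minimal qualified set is a classical idea in secret sharing \cite{BL}. Quotients by generic subspaces are standard in matroid theory \cite{Lov}. Our lower bounds use the copy method of Zhang and Yeung \cite{ZY,MMRV} and a conditional inequality of Mat\'u\v{s} \cite{Mat07,KR}.

We first fix notation and state the results. The proofs follow, and we close with their geometric meaning and their limits.

\section*{Preliminaries}
We follow \cite{Oxley} for matroids and \cite{Yeung} for information theory. We write $A+e$ and $A-e$ for adding and removing one element. For a set function $f$, put
\begin{align*}
f(A\mid B)&=f(A\cup B)-f(B),\\
f(A;B\mid C)&=f(A\mid C)-f(A\mid B\cup C),
\end{align*}
and omit $C$ when it is empty.

\subsection{Matroid Theory}
Let $M$ be a matroid with ground set $E$, rank function $r$, closure operator $\cl$ and dual $M^*$. A set $I$ is \textit{independent over} $A$ if $r(I\mid A)=|I|$. It is then disjoint from $A$ and independent over every subset of $A$. A set is \textit{cyclic} if it is a union of circuits, possibly the empty union. The cyclic sets of $M$ are the complements of the flats of $M^*$, and the circuits are the complements of the hyperplanes of $M^*$.

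A matroid is \textit{nested} if there is a chain $\emptyset=E_0\subseteq\dots\subseteq E_\ell$, ending at its ground set, such that
\begin{equation}\label{eq:nested}
r(A)=\min_{0\le i\le\ell}\{r(E_i)+|A\setminus E_i|\}
\end{equation}
for all $A$. Uniform matroids are the case $\ell=1$.

The next statement is a special case of Crapo's theorem on single-element extensions \cite[Section 7.2]{Oxley}. That theorem applies because no two members of $\mathcal H$ form a modular pair, so that $\mathcal H$ together with the ground set is a modular cut.

\begin{proposition}\label{prop:crapo}
Let $\mathcal H$ be a family of hyperplanes of a matroid $M_0$. Suppose that each of them is an independent set and that $|H\setminus H'|\ge2$ for distinct $H,H'\in\mathcal H$. Then $M_0$ has an extension by an element $s$ in which a set $A\not\ni s$ spans $s$ if and only if $A\in\mathcal H$ or $A$ spans $M_0$.
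\end{proposition}

Large families of this kind come from an observation of Graham and Sloane \cite{GS}: two distinct $k$-subsets of $\mathbb Z_m$ with the same sum satisfy $|H\setminus H'|\ge2$, and some sum is attained at least $\binom mk/m$ times.

\subsection{Linear Rank Functions}
For subspaces $(V_e)_{e\in E}$ of a vector space, write $V_A=\sum_{e\in A}V_e$. A function $f$ on $2^E$ is \textit{linear over} a field $\F$ if $f(A)=\dim V_A$ for some finite-dimensional $\F$-subspaces. Direct sums show that such functions are closed under addition. A function that is linear over some field is linear over some finite field \cite{Rado}.

\begin{proposition}\label{prop:quotient}
Let $g$ be linear over an infinite field, let $Z\subseteq E$, and let $\tau$ be an integer with $0\le\tau\le g(Z)$. Then
\[A\mapsto\min\{g(A),\,g(A\cup Z)-\tau\}\]
is linear over the same field.
\end{proposition}

The standard proof is recalled in the Appendix.

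\subsection{Information Theory}
Random variables take finitely many values, and logarithms are to base two. A function $f$ on $2^E$ is \textit{entropic} if $f(A)=H(X_A)$ for some random variables $(X_e)_{e\in E}$. It is \textit{almost entropic} if it is a limit of entropic functions. The almost entropic functions form a convex cone.

If $f$ is linear over $\F_q$, then $f\log q$ is entropic. Hence every linear function is almost entropic. If $f$ is almost entropic, so is $f(\cdot\mid T)$, because $A\mapsto H(X_A\mid X_T)$ is an average of entropic functions.

We use the following result of Mat\'u\v{s} \cite{Mat07}, in the form given in \cite[Corollary 1, $(\mathcal I5')$]{KR}.

\begin{proposition}\label{prop:matus}
Let $f$ be almost entropic. If
\[f(W_1;W_3\mid W_2)=f(W_1;W_2\mid W_3)=0,\]
then $f(W_1;W_2)\le f(W_1;W_2\mid W_4)+f(W_3;W_4)$.
\end{proposition}

\section*{Problem Formulation and Results}
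A \textit{weighting} of $M$ is a function $w:E\to\mathbb R^{>0}$. We exclude the weight zero, since it amounts to deleting an element. Write $w(I)=\sum_{e\in I}w(e)$. The \textit{weighted rank function} is
\[\phi_w(A)=\max\{w(I): I\subseteq A,\ I\text{ independent}\}.\]
We call $w$ entropic, almost entropic or linear when $\phi_w$ is. The \textit{spread} of $w$ is $\max w/\min w$. Our questions are which matroids have an entropic weighting, and what spread they need.

An order on $E$ identifies it with $\{1,\dots,n\}$. A weighting is \textit{steep} for this order if
\[w(i)\ge2^n\,w(i+1)\qquad(1\le i<n).\]
The main result is the following.

\begin{theorem}\label{thm:universal}
For every matroid $N$ there is a matroid $M$, with at most twice as many elements and with $N$ as a contraction, and an order on the ground set of $M$ with the following properties. Every steep integer weighting of $M$ is linear over every field, and in particular is entropic. Every steep real weighting of $M$ is almost entropic.
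\end{theorem}

If $N$ is not entropic, then neither is $M$, so unequal weights are essential. They help because only the lightest element of a circuit has to be determined by the others. This suggests the following definition.

\begin{definition}
Let $E$ be ordered. An \textit{ordered representation} of $M$ over $\F$ is a family $(V_e)_{e\in E}$ of nonzero subspaces of an $\F$-vector space, of finite or infinite dimension, such that
\begin{itemize}
\item[(R1)] the sum $V_I$ is direct for every independent set $I$;
\item[(R2)] $V_e\subseteq V_{C-e}$ whenever $e$ is the last element of a circuit $C$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:criterion}
For a matroid $M$ with ordered ground set and a field $\F$, the following are equivalent.
\begin{itemize}
\item[(a)] Some non-increasing weighting is linear over $\F$.
\item[(b)] $M$ has an ordered representation over $\F$.
\item[(c)] Every steep integer weighting is linear over $\F$.
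\end{itemize}
When they hold, every steep real weighting is almost entropic.
\end{theorem}

\begin{corollary}\label{cor:decide}
(i) Given a matroid and a finite field, it is decidable whether the matroid has a weighting that is linear over that field.

(ii) A loopless matroid that is representable over a division ring has, for every order, a decreasing entropic weighting.
\end{corollary}

If only constant weightings are allowed, the problem in (i) is undecidable \cite{KYlin}.

We next consider weightings with two values. Given a distinguished element $s$ and numbers $a\ge b>0$, let $\phi_{a,b}$ be the weighted rank function with weight $b$ on $s$ and weight $a$ elsewhere. Thus
\begin{equation}\label{eq:two}
\phi_{a,b}(A)=(a-b)\,r(A-s)+b\,r(A).
\end{equation}

\begin{theorem}\label{thm:nested}
Let $M$ be a loopless matroid on $n$ elements such that $M\setminus s$ is nested. For every integer $d\ge2^n$ there is a positive integer $\kappa$ such that $\phi_{\kappa d,\kappa}$ is entropic. Moreover, $\phi_{a,b}$ is almost entropic whenever $a\ge2^nb>0$.
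\end{theorem}

\begin{corollary}\label{cor:count}
Let $m_n$ be the number of matroids on $\{1,\dots,n\}$. At least $m_n^{1/4-o(1)}$ of them have an entropic weighting with two values.
\end{corollary}

For comparison, $m_n$ is doubly exponential in $n$, while only $2^{O(n^3)}$ of these matroids are representable over a field \cite{Nel}.

The last two theorems concern the spread.

\begin{theorem}\label{thm:exact}
For every integer $t\ge1$ there is a matroid $M_t$ of rank five on $4t+5$ elements, with a distinguished element $s$, such that for $a\ge b>0$,
\[\phi_{a,b}\text{ is almost entropic}\iff a\ge tb.\]
Moreover, $\phi_{\kappa t,\kappa}$ is entropic for some positive integer $\kappa$.
\end{theorem}

\begin{theorem}\label{thm:exp}
For every sufficiently large $n\equiv1\pmod4$ there is a matroid $M$ on $n$ elements that satisfies the hypotheses of Theorem~\ref{thm:nested} and whose almost entropic weightings all have spread at least $2^{n/2-O(\log n)}$. Its contraction $M/s$ has no almost entropic weighting.
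\end{theorem}

Thus, in the class of Theorem~\ref{thm:nested}, the spread needed in the worst case is $2^{\Theta(n)}$ for these $n$.

\section*{Technical Details of the Proofs}
We begin with two elementary lemmas. When $E$ is ordered, let $G(A)$ be the set of elements of $A$ that are not spanned by the earlier elements of $A$. This is the greedy basis of $A$. The first lemma is well known and is proved in the Appendix.

\begin{lemma}\label{lem:greedy}
Let $w$ be a weighting.
\begin{itemize}
\item[(i)] If $I$ is independent over $A$, then $\phi_w(I\mid A)=w(I)$.
\item[(ii)] If $e\in\cl(A)$ and no element of $A$ is lighter than $e$, then $\phi_w(e\mid A)=0$.
\item[(iii)] If $w$ is non-increasing, then $\phi_w(A)=w(G(A))$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:dim}
If finite-dimensional subspaces $V_e$, possibly zero, satisfy (R1) and (R2), then
\[\dim V_A=\sum_{e\in G(A)}\dim V_e.\]
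\end{lemma}
\begin{proof}
Each element of $A\setminus G(A)$ is the last element of a circuit contained in $A$. By (R2) and induction along the order, $V_A=V_{G(A)}$. This sum is direct by (R1).
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:criterion})]
Parts (i) and (ii) of Lemma~\ref{lem:greedy} show that (a) implies (b). Clearly (c) implies (a).

Assume (b). If $k$ is the last element of a circuit $C$, then $V_k$ lies in the direct sum $V_{C-k}$. Taking components gives linear maps $\pi_{C,i}:V_k\to V_i$ for $i\in C-k$, with $v=\sum_i\pi_{C,i}(v)$ for all $v\in V_k$.

Fix $j\in E$. We define subspaces $V_i^j\subseteq V_i$ by downward induction on $i$. Put $V_i^j=0$ for $i>j$, and let $V_j^j$ be any one-dimensional subspace of $V_j$. For $i<j$ put
\[V_i^j=\sum_{C\ni i,\ \max C>i}\pi_{C,i}\bigl(V^j_{\max C}\bigr),\]
where $C$ ranges over circuits. This family inherits (R1) and satisfies (R2) by construction. Let $u^j(i)=\dim V_i^j$. At most $2^{n-1}$ circuits contain $i$, so
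\[u^j(i)\le2^{(n-1)(j-i)}\qquad(i\le j).\]
By Lemma~\ref{lem:dim}, the function $f_j(A)=u^j(G(A))$ is linear over $\F$.

Now let $w$ be steep. Define $\lambda_n,\dots,\lambda_1$ by
\[\lambda_i=w(i)-\sum_{j>i}\lambda_j\,u^j(i),\]
so that $w=\sum_j\lambda_ju^j$. We claim that $0\le\lambda_i\le w(i)$. If this holds for all $j>i$, then
\[0\le\sum_{j>i}\lambda_ju^j(i)\le w(i)\sum_{j>i}2^{-n(j-i)}2^{(n-1)(j-i)}<w(i),\]
so it holds for $i$. By Lemma~\ref{lem:greedy}(iii), $\phi_w=\sum_j\lambda_jf_j$. Hence $\phi_w$ is almost entropic. If $w$ is integral, so are the $\lambda_j$, and $\phi_w$ is linear over $\F$.
\end{proof}

\begin{proof}[Proof (Corollary \ref{cor:decide})]
For (i), Theorem~\ref{thm:criterion} shows that it suffices to test the weighting $w(i)=2^{n(n-i)}$ in each of the $n!$ orders. Each test is a finite search among the subspaces of $\F^{w(E)}$.

For (ii), let vectors $v_e$ represent $M$ in a right vector space over a division ring $D$. The spaces $v_eD$, regarded over the prime field of $D$, form an ordered representation for every order. So a steep integer weighting $w$ is linear over that field, and therefore over some $\F_q$. Then $w\log q$ is entropic.
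\end{proof}

The next two constructions describe subspaces by their relations. We choose spaces $U_e$ and a subspace $R$ of $U=\bigoplus_{e\in E}U_e$, and take $V_e$ to be the image of $U_e$ in $U/R$. For $u\in U$, let $\supp u=\{e:u_e\ne0\}$.

\begin{proof}[Proof (Theorem \ref{thm:universal})]
Let $S$ be the ground set of $N$, and let $m$ be the rank of $N^*$. Take a set $Y$ of $m$ new elements and add them freely to $N^*$. Let $M$ be the dual of the result. Thus $M$ has ground set $E=S\cup Y$, and $M^*$ has rank function
\[r^*(A)=\min\{m,\ r_{N^*}(A\cap S)+|A\cap Y|\}.\]
We have $M/Y=N$ and $|E|\le2|S|$. Both $S$ and $Y$ span $M^*$, so both are independent in $M$. In particular, $M$ is loopless. Order $E$ with $S$ first. The last element of every circuit then lies in $Y$.

We need one property of $M$.
\begin{itemize}
\item[$(*)$] If a cyclic set $D$ properly contains a circuit and $y\in D\cap Y$, then $D-y$ is cyclic.
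\end{itemize}
Indeed, $F=E\setminus D$ is a flat of $M^*$ properly contained in a hyperplane, so $r^*(F)\le m-2$. For $e\notin F+y$, the formula for $r^*$ gives
\[r^*(F+y+e)=r^*(F)+2>r^*(F+y).\]
Hence $F+y$ is a flat of $M^*$, which proves $(*)$.

Fix a field $\F$. We build finite-dimensional spaces $U_e$ and $R$, maintaining the condition that \textit{every vector of $R$ has cyclic support}. Start with $U_e=\F$ for all $e$ and with $R=0$. Process the elements $y\in Y$ from last to first. For each circuit $C$ with last element $y$, repeat the following step as long as possible.

Choose $x\in U_y$ such that no $u\in R$ has $\supp u\subseteq C$ and $u_y=x$. For each $e\in C-y$, enlarge $U_e$ by a new basis vector $z_e$. Then replace $R$ by $R+\F\rho$, where
\[\rho=x+\sum_{e\in C-y}z_e.\]

We check that the step preserves the condition. Every new vector of $R$ is a nonzero multiple of $\rho-u$, with $u$ in the old $R$. The set $D=C\cup\supp u$ is cyclic. The vectors $z_e$ cannot cancel, so $\rho-u$ has support $D$ if $u_y\ne x$, and support $D-y$ if $u_y=x$. In the second case the choice of $x$ gives $\supp u\not\subseteq C$. Then $D$ properly contains $C$, and $D-y$ is cyclic by $(*)$.

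Each step enlarges the subspace $\{u_y:u\in R,\ \supp u\subseteq C\}$ of $U_y$, and it changes $U_e$ only for elements $e$ that precede $y$. So $U_y$ is fixed from the moment we begin to process $y$, and the procedure terminates. At the end, for every circuit $C$ with last element $y$, each vector of $U_y$ is the $y$-component of a relation supported in $C$. This is (R2) for the images $V_e$.

No nonempty independent set is cyclic, so no nonzero relation is supported in an independent set. This gives (R1). As $M$ is loopless, it also gives $V_e\cong U_e\ne0$. We have found an ordered representation over an arbitrary field, and Theorem~\ref{thm:criterion} applies. Taking $\F=\F_2$ shows that the steep integer weightings are entropic.
\end{proof}

We turn to two weights. Let $M$ be loopless, and let $M\setminus s$ be nested with chain $E_0\subseteq\dots\subseteq E_\ell=E-s$. Call a family $\mathcal C$ of circuits through $s$ \textit{sufficient} if every flat of $M\setminus s$ that spans $s$ contains $C-s$ for some $C\in\mathcal C$. The family of all circuits through $s$ is sufficient.

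We again use one relation for each circuit, but now different relations must share some of their terms. A tree records which terms are shared. A \textit{stem} of $C\in\mathcal C$ is a set $(C-s)\setminus E_i$ that is independent over $E_i$. The stems of $C$ form a chain from $\emptyset$ to $C-s$. If $P$ is one of them, the smaller ones are exactly the sets $P\setminus E_j\ne P$ that are independent over $E_j$. This description involves only $P$ and not $C$.

It follows that the stems of all members of $\mathcal C$ form a tree with root $\emptyset$, in which the path to $C-s$ consists of the stems of $C$. Since circuits are incomparable, the leaves are exactly the sets $C-s$. For a node $P\ne\emptyset$, let $P^-$ be its parent, and call $P\setminus P^-$ its \textit{block}. The \textit{load} of an element is the number of nodes whose block contains it. The blocks along a path are disjoint, so every load is at most $|\mathcal C|$.

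\begin{lemma}\label{lem:tree}
Let $\mathcal C$ be sufficient, and let $d\ge1$ be an integer that is at least every load. Over every field there is a linear function $g$ on $2^E$ such that
\begin{itemize}
\item[(i)] $g(s)\le1$, and $g(e)\le d$ for $e\ne s$;
\item[(ii)] $g(s\mid F)=r(s\mid F)$ for every flat $F$ of $M\setminus s$;
\item[(iii)] $g(I\mid E_i)=d|I|$ if $I\subseteq E-s$ is independent over $E_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U_s$ be spanned by one vector $v$. For $e\ne s$, let $U_e$ have dimension $d$, and choose in it linearly independent vectors $x_{e,P}$, one for each node $P$ whose block contains $e$. Let $R$ be spanned by the relations
\[\rho_C=v+\sum_{P}\ \sum_{e\in P\setminus P^-}x_{e,P}\qquad(C\in\mathcal C),\]
where $P$ ranges over the nonempty stems of $C$. Put $g(A)=\dim V_A$. Property (i) is immediate.

Consider a relation $u=\sum_Cc_C\rho_C$. For a node $P$, let $c(P)$ be the sum of $c_C$ over the circuits that have $P$ as a stem. The coefficient of $v$ in $u$ is $c(\emptyset)$, and that of $x_{e,P}$ is $c(P)$. At a node that is not a leaf, $c$ is the sum of its values at the children. Therefore, from any node with $c\ne0$ we can descend to a leaf through nodes with $c\ne0$. The blocks of all these nodes lie in $\supp u$.

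In particular, if $u_s\ne0$, then $\supp u$ contains a member of $\mathcal C$. Hence $g(s\mid F)=1$ when $F$ does not span $s$. When $F$ spans $s$, some $\rho_C$ is supported in $F+s$, and $g(s\mid F)=0$. This proves (ii).

For (iii) we must show that a relation $u$ supported in $I\cup E_i$ is supported in $E_i$. Suppose not. Then $c(\emptyset)=0$, and some node with $c\ne0$ has a block not contained in $E_i$. All earlier blocks on the path to that node are disjoint from $E_i$. Let $P$ be the first node on the path with $c(P)\ne0$. Its block is not contained in $E_i$.

Since $c(P^-)=0$, the node $P^-$ has another child $P'$ with $c(P')\ne0$. Descend from $P$ and $P'$ as above to leaves $C-s$ and $C'-s$, and put $K=(C\cup C')-s$. Then
\begin{equation}\label{eq:K}
K\setminus P^-\subseteq\supp u\subseteq I\cup E_i.
\end{equation}
There are indices $j,j'$ such that
\[P^-=(C-s)\setminus E_j=(C'-s)\setminus E_{j'}\]
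and $P^-$ is independent over both $E_j$ and $E_{j'}$. The block of $P$ lies in $E_j$, so $j>i$. The larger of $E_j$ and $E_{j'}$ therefore contains $E_i\cup(K\setminus P^-)$, and $P^-$ is independent over this set. Together with \eqref{eq:K}, this shows that $K\setminus E_i$ is independent over $E_i$.

If $e\in K$ lies in only one of $C$ and $C'$, then the other circuit shows that $K-e$ spans $s$, and hence $K-e$ spans $e$. Such an element cannot belong to $K\setminus E_i$. Consequently
\[(C-s)\setminus E_i=K\setminus E_i=(C'-s)\setminus E_i.\]
This set is a common stem of $C$ and $C'$, and it properly contains $P^-$. But the paths to $C-s$ and $C'-s$ separate at $P^-$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:complete}
Under the hypotheses of Lemma~\ref{lem:tree}, $\phi_{\kappa d,\kappa}$ is entropic for some positive integer $\kappa$, and $\phi_{a,b}$ is almost entropic whenever $a\ge db>0$.
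\end{lemma}
\begin{proof}
Take $g$ over the algebraic closure of $\F_2$, and put $\sigma_i=g(E_i)-d\,r(E_i)$. Property (iii) gives
\begin{equation}\label{eq:lower}
g(A\mid E_i)\ge d\,r(A\mid E_i)\qquad(A\subseteq E-s).
\end{equation}
Taking $A=E_{i+1}$ shows that $0=\sigma_0\le\dots\le\sigma_\ell$. Define
\[g_i(A)=\min_{j\le i}\{g(A\cup E_j)-\sigma_j\}.\]
For $A\supseteq E_i$ we have $g_{i-1}(A)=g(A)-\sigma_{i-1}$. Hence $g_i$ is obtained from $g_{i-1}$ by Proposition~\ref{prop:quotient}, with $Z=E_i$ and $\tau=\sigma_i-\sigma_{i-1}\le g_{i-1}(E_i)$. So $f=g_\ell$ is linear, and
\begin{equation}\label{eq:f}
f(A)=\min_i\{d\,r(E_i)+g(A\mid E_i)\}.
\end{equation}

We show that $f=\phi_{d,1}$. Let $A\subseteq E-s$. By \eqref{eq:lower} and (i), the $i$th term of \eqref{eq:f} lies between $d\,r(A\cup E_i)$ and $d(r(E_i)+|A\setminus E_i|)$. So $f(A)=d\,r(A)$ by \eqref{eq:nested}.

Suppose that $A$ spans $s$, and let $F=\cl(A)-s$. By (ii) and \eqref{eq:f}, $f(F+s)=f(F)=d\,r(A)$. Monotonicity gives $f(A+s)=d\,r(A)$.

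Suppose that $A$ does not span $s$. The $i$th term for $A+s$ is at least
\[d\,r(A\cup E_i)+g(s\mid A\cup E_i).\]
If $r(A\cup E_i)>r(A)$, this is at least $d\,r(A)+1$. Otherwise $E_i\subseteq\cl(A)$, and (ii) gives $g(s\mid A\cup E_i)\ge g(s\mid\cl(A))=1$, with the same conclusion. Since $f(s)\le1$, we get $f(A+s)=d\,r(A)+1$.

Thus $f=\phi_{d,1}$. Its representation involves finitely many scalars, so it is defined over some $\F_{2^\kappa}$. Hence $\kappa f=\phi_{\kappa d,\kappa}$ is entropic. Finally, \eqref{eq:two} gives
\[\phi_{a,b}(A)=b\,f(A)+(a/d-b)\,f(A-s),\]
which for $a\ge db$ is a non-negative combination of linear functions.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:nested})]
Apply Lemma~\ref{lem:complete} to the family of all circuits through $s$. Every load is at most $2^n$.
\end{proof}

\begin{proof}[Proof (Corollary \ref{cor:count})]
Let $k=\lfloor(n-1)/2\rfloor$ and $\beta=\frac1n\binom{n}{\lfloor n/2\rfloor}$. The hyperplanes of the uniform matroid $U_{k+1,n-1}$ are its $k$-sets. There is a Graham--Sloane family of at least $\binom{n-1}{k}/(n-1)\ge\beta/2$ of them. By Proposition~\ref{prop:crapo}, its subfamilies give at least $2^{\beta/2}$ distinct matroids, and Theorem~\ref{thm:nested} applies to each. On the other hand, $\log m_n\le(2+o(1))\beta$ by \cite{BPP}.
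\end{proof}

The lower bounds use the following information inequality.

\begin{lemma}\label{lem:ineq}
Let $f$ be almost entropic. Take sets $A_1,\dots,A_t$ and $B$, and subsets $Q_1,\dots,Q_{t+2}$ of $B$. Put $\delta_{ji}=f(A_j;B\mid Q_i)$. Then
\[\sum_{i=1}^t\delta_{ii}\le f(Q_{t+1};Q_{t+2})+\sum_{j=1}^t\sum_{i=j+1}^{t+2}\delta_{ji}.\]
\end{lemma}
\begin{proof}
By continuity we may assume that $f(A)=H(X_A)$. Write $Y_j=X_{A_j}$, $Z=X_B$ and $Z_i=X_{Q_i}$, so that each $Z_i$ is a function of $Z$. The inequality depends only on the distributions of the pairs $(Y_j,Z)$. We may therefore replace the $Y_j$ by copies that are conditionally independent given $Z$. For $J\subseteq\{1,\dots,t\}$ we then have
\begin{align}
I(Y_J;Z\mid Z_i)&=H(Y_J\mid Z_i)-\sum_{j\in J}H(Y_j\mid Z)\notag\\
&\le\sum_{j\in J}\delta_{ji}.\label{eq:sub}
\end{align}
It follows that, for $i\le t$,
\begin{align*}
I(Y_i;Z\mid Y_{<i})&\ge I(Y_i;Z\mid Z_i,Y_{<i})\\
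&=I(Y_{\le i};Z\mid Z_i)-I(Y_{<i};Z\mid Z_i)\\
&\ge\delta_{ii}-\sum_{j<i}\delta_{ji}.
\end{align*}
Let $Y=(Y_1,\dots,Y_t)$. Summing over $i$ gives
\begin{equation}\label{eq:chain}
I(Y;Z)\ge\sum_{i\le t}\delta_{ii}-\sum_{j<i\le t}\delta_{ji}.
\end{equation}
In the other direction,
\begin{align*}
I(Y;Z)&=I(Y;Z_{t+1})+I(Y;Z\mid Z_{t+1}),\\
I(Y;Z_{t+1})&\le I(Z_{t+1};Z_{t+2})+I(Y;Z\mid Z_{t+2}).
\end{align*}
Bound the two conditional terms by \eqref{eq:sub} and compare with \eqref{eq:chain}.
\end{proof}

Both remaining theorems use the same type of matroid. Fix $k\ge2$ and sets $B\subseteq S$ with $|B|\ge k+1$ and $|S\setminus B|\ge k$. Let $M_0$ be the nested matroid on $S$ with chain $\emptyset\subseteq B\subseteq S$ and rank function
\[r(A)=\min\{|A|,\ k+1+|A\setminus B|,\ 2k+1\}.\]
Every $2k$-set with at most $k$ elements in $B$ is an independent hyperplane of $M_0$. Let $\mathcal H$ be a nonempty family of such sets, with $|H\setminus H'|\ge2$ for distinct members. Let $M(\mathcal H)$ be the extension given by Proposition~\ref{prop:crapo}. It is loopless, and the circuits $H+s$ with $H\in\mathcal H$ form a sufficient family.

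A \textit{staircase of length $t$} in $\mathcal H$ consists of $k$-sets $P_1,\dots,P_t\subseteq S\setminus B$ and $Q_1,\dots,Q_{t+2}\subseteq B$ such that
\[P_j\cup Q_i\in\mathcal H\iff j<i.\]

\begin{lemma}\label{lem:stair}
Suppose that $\mathcal H$ has a staircase of length $t$. If $w$ is an almost entropic weighting of $M(\mathcal H)$ in which $s$ has minimum weight, then
\[t\,w(s)\le\phi_w(Q_{t+1};Q_{t+2}).\]
\end{lemma}
\begin{proof}
Put $A_j=P_j+s$. The set $P_j$ is independent over $B$, and $P_j\cup B$ spans $s$. By Lemma~\ref{lem:greedy}, $\phi_w(A_j\mid B)=w(P_j)$. The set $P_j\cup Q_i$ spans $s$ exactly when $j<i$. So $\phi_w(A_j\mid Q_i)$ equals $w(P_j)$ for $j<i$, and equals $w(P_j)+w(s)$ for $j=i$. In Lemma~\ref{lem:ineq} we therefore have $\delta_{ji}=0$ for $j<i$ and $\delta_{ii}=w(s)$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:exact})]
Take $k=2$ and pairwise disjoint pairs $P_1,\dots,P_t,Q_1,\dots,Q_{t+2}$. Let $S$ be their union, and let $B$ be the union of the $Q_i$. Put $\mathcal H=\{P_j\cup Q_i:j<i\}$ and $M_t=M(\mathcal H)$. This matroid has rank five and $4t+5$ elements. We have
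\[\phi_{a,b}(Q_{t+1};Q_{t+2})=2a+2a-3a=a,\]
so $a\ge tb$ is necessary by Lemma~\ref{lem:stair}.

The stems of the circuit $(P_j\cup Q_i)+s$ are $\emptyset$, $P_j$ and $P_j\cup Q_i$. An element of $P_j$ therefore has load $1$, and an element of $Q_i$ has load $\min\{i-1,t\}$. Lemma~\ref{lem:complete} applies with $d=t$ and gives the remaining assertions.
\end{proof}

For Theorem~\ref{thm:exp} we use overlapping sets to make the staircase exponentially long. We also add hyperplanes that prevent any element other than $s$ from being lightest.

\begin{proof}[Proof (Theorem \ref{thm:exp})]
Write $n=4k+9$. Let $S$ be the disjoint union of sets $L$, $B$ and $J$, of sizes $2k$, $2k$ and $8$. Put
\[t=\left\lceil\frac1{2k}\binom{2k}{k}\right\rceil-2.\]
Choose distinct $P_1,\dots,P_t$ from a Graham--Sloane family of $k$-subsets of $L$, and distinct $Q_1,\dots,Q_{t+2}$ from such a family in $B$.

For each $z\in S$, choose a set $T_z\subseteq(L\cup B)-z$ with $k-2$ elements in each of $L$ and $B$, so that $|T_z\setminus T_{z'}|\ge3$ whenever $z\ne z'$. For large $k$ this can be done greedily. There are exponentially many candidates for each $z$, and each of the fewer than $n$ earlier choices excludes $O(k^4)$ of them.

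Next, for each $z$, divide $z$ and seven elements of $J-z$ into four pairs $W_1^z,\dots,W_4^z$, with $z\in W_1^z$. Put
\[H^z_{pq}=T_z\cup W_p^z\cup W_q^z\qquad(1\le p<q\le4).\]
Let $\mathcal H$ consist of the sets $P_j\cup Q_i$ with $j<i$ and the sets $H^z_{pq}$ with $(p,q)\ne(3,4)$.

Every set $P_j\cup Q_i$ or $H^z_{pq}$, whether or not it was put in $\mathcal H$, has $2k$ elements, at most $k$ of which lie in $B$. Any two of these sets satisfy $|H\setminus H'|\ge2$. This is clear for two sets $P_j\cup Q_i$, and for two sets with the same $z$. A set $H^z_{pq}$ has at least three elements in $J$, while $P_j\cup Q_i$ has none. Finally, for $z\ne z'$,
\[H^z_{pq}\setminus H^{z'}_{p'q'}\supseteq T_z\setminus(T_{z'}+z').\]
So $M=M(\mathcal H)$ is defined and satisfies the hypotheses of Theorem~\ref{thm:nested}. The $P_j$ and $Q_i$ form a staircase, and no $H^z_{34}$ belongs to $\mathcal H$.

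Let $w$ be an almost entropic weighting of $M$. Suppose that some $z\in S$ has minimum weight. Drop the superscript $z$, and write $W_1=\{z,x\}$ and $T=T_z+s$. Proposition~\ref{prop:crapo} gives the following three facts.
\begin{itemize}
\item Each of $W_1$ and $W_3\cup W_4$ is independent over $T$.
\item For $q=2,3,4$, the set $H_{1q}+s$ is a circuit. Hence $(T\cup W_q)+x$ spans $z$.
\item The sets $H_{23}+s$ and $H_{24}+s$ are flats that do not contain $x$.
\end{itemize}
The function $f=\phi_w(\cdot\mid T)$ is almost entropic. By Lemma~\ref{lem:greedy}, the first fact gives
\[f(W_1)=w(x)+w(z),\qquad f(W_3;W_4)=0.\]
The other two give $f(W_1\mid K)=w(x)$ for each
\[K\in\{W_2,\ W_3,\ W_4,\ W_2\cup W_3,\ W_2\cup W_4\}.\]
Therefore $f(W_1;W_3\mid W_2)$, $f(W_1;W_2\mid W_3)$ and $f(W_1;W_2\mid W_4)$ all vanish, whereas $f(W_1;W_2)=w(z)>0$. This contradicts Proposition~\ref{prop:matus}.

So $s$ is the lightest element, and Lemma~\ref{lem:stair} gives
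\[t\,w(s)\le\phi_w(Q_{t+1})\le k\max w.\]
The spread is at least $t/k=2^{n/2-O(\log n)}$.

The same contradiction arises in $M/s$, with $T_z$ in place of $T$. There it excludes every element from having minimum weight, so $M/s$ has no almost entropic weighting.
\end{proof}

\section*{Discussion}
Theorem~\ref{thm:exact} locates part of the boundary of $\overline{\Gamma_n^*}$ exactly. For $t\ge2$, the functions \eqref{eq:two} of $M_t$ with $a\ge b\ge0$ form a two-dimensional face of $\Gamma_n$. To see this, suppose that one of them is a sum of two polymatroids, and let $f$ be a summand. A Shannon inequality that is tight for the sum is tight for $f$. So $f$ is additive on independent sets, and $f(C-e)=f(C)$ whenever $e$ is a lightest element of a circuit $C$. Comparing with $f(C-e')$ gives $f(e)\le f(e')$ for all $e'\in C$. Any three elements of $B$ together with any three of $S\setminus B$ form a circuit, so $f$ takes a single value $a'$ on the elements of $S$, and $f(s)\le a'$. With $s$ ordered last, $f(A)=\sum_{e\in G(A)}f(e)$, so $f$ again has the form \eqref{eq:two}.

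This face is spanned by two matroids, like the faces studied in \cite{HC}. Its almost entropic part is the proper subcone $a\ge tb$. Hence $\phi_{t,1}$ spans an extreme ray of $\overline{\Gamma_n^*}$ that is not an extreme ray of $\Gamma_n$.

The class of matroids with an entropic weighting is closed under deletion. By Theorem~\ref{thm:exp}, it is a proper class and is not closed under contraction. It is not closed under duality either. Let $N'$ have no almost entropic weighting, and apply the construction of Theorem~\ref{thm:universal} to the dual of $N'$. The resulting matroid has an entropic weighting, while its dual has $N'$ as a restriction.

The results have two limits. First, Theorem~\ref{thm:criterion} characterizes linear weightings only. We do not know whether the existence of an entropic weighting is decidable. Second, although a realization of $\phi_{a,b}$ is a perfect secret sharing scheme with secret $X_s$, Theorem~\ref{thm:exp} gives no lower bound for unrestricted secret sharing. Its proof uses the independences that the matroid prescribes among the shares.

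\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{prop:quotient}]
Let $(V_e)$ represent $g$. Starting from $T=0$, enlarge $T$ by one vector of $V_Z$ at a time, $\tau$ times in all. Choose each vector outside all the current spaces $V_A+T$ that do not contain $V_Z$. This is possible because a vector space over an infinite field is not a finite union of proper subspaces. At the end $\dim T=\tau$, and
\[\dim(V_A+T)=\min\{g(A)+\tau,\ g(A\cup Z)\}\]
for every $A$. The images of the $V_e$ modulo $T$ represent the required function.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:greedy}]
In (i), the independent subsets of $A\cup I$ are the unions of an independent subset of $A$ with a subset of $I$.

In (ii) we may assume that $e\notin A$. Let $K\subseteq A+e$ be independent and contain $e$. The set $K-e$ does not span $e$, so it does not span $A$. We can therefore replace $e$ by some element of $A$ and keep $K$ independent. This does not lower its weight.

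For (iii), add the elements of $A$ in order, applying (i) or (ii) at each step.
\end{proof}

\end{document}
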